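# The Price of Evenly Spread Shipments in Multi-Stage Freight Procurement on a Single Lane

Claude

*Autonomous unpublished manuscript*

Capacity contracts usually oblige a shipper to spread its shipments evenly over time. We ask what this obligation costs when demand is stationary. We consider one lane with ample supply, one capacity contract, a standard freight rate, backlogging, and long-run average costs. Shipping every $T\ge2$ periods is compared with every other periodic schedule of the same frequency. In the two-stage model, where all demand is revealed once the contract is signed, the even schedule is optimal for every bounded stationary demand process. In the multi-stage model this fails even for independent and identically distributed (i.i.d.) demand. For bounded i.i.d. demand, linear holding and backlog costs, unlimited storage, and a freely chosen contract capacity, we prove that the worst-case cost ratio is exactly $(4m-2)/(3m-2)$, where $m=\lceil T/2\rceil$. This value is approached at zero travel time, equals 2 for $T=2$, and tends to $4/3$. For travel time $o$, the largest relative saving is of order $T/(T+o)$. In the classical periodic-review model, which has neither capacity limits nor standard-rate shipping, we obtain the exact ratio for every $T$ and $o$. It is at most $4/3$ when $o\ge1$.

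*Key words:* freight procurement, shipment schedules, multi-stage stochastic optimization, periodic review, worst-case analysis

## 1. Introduction

A capacity contract fixes the dates of a shipper's shipments long before demand is known. The quantities are chosen later, and any shortfall in capacity can be covered at a higher standard rate. The dates therefore determine how often the shipper can react cheaply to what it observes.

Suppose that demand has no trend or season and that the number of shipments is given. It is tempting to conclude that equal spacing is best. This paper shows that, on a single lane, the conclusion depends on when demand is revealed. It is correct under perfect foresight and false when demand is revealed gradually. For independent demand and linear costs, we determine how large the loss can be.

### 1.1. Background

The question arises from Anonymous (n.d.), who introduced the stochastic freight procurement and transportation-inventory management problem (SFPTMP) for the iron ore imports of a steel manufacturer. That study reports that carriers want shipments to be "fairly evenly spread". Accordingly, every bid in its experiments has a constant interval of two, four, six, or eight weeks. The study also argues for a multi-stage model in place of the two-stage models used in earlier work on freight procurement.

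These two features turn out to be linked. On a stationary lane, a two-stage model always reports that even spreading costs the shipper nothing. A multi-stage model can report that it doubles the cost.

### 1.2. Contributions

All results concern one lane, one contract, ample supply, bounded demand, and long-run average costs. Let $T\ge2$ be the mean gap between shipments and $o\ge0$ the travel time, both integers. Define

$$\kappa(T,o)=\left(1-\frac{\lfloor T^2/4\rfloor}{T(T-1+o)}\right)^{-1}. \tag{1}$$

The paper establishes four results.

1. In the two-stage model, the even schedule is optimal at every contract capacity. This holds for arbitrarily dependent stationary demand, convex inventory costs, and storage limits (Theorem 1).
2. In the multi-stage model with i.i.d. demand, linear inventory costs, unlimited storage, and a freely chosen capacity, the even schedule costs at most $\kappa(T,0)$ times as much as any other. For every $T$, this is the best constant valid for all travel times (Theorems 2 and 3).
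3. In the same setting, we determine the largest relative saving for each travel time to within a factor of four (Theorem 4). For the classical periodic-review model, the worst-case ratio is exactly $\kappa(T,o)$ (Theorem 5).
4. Partial foresight can be worse for the even schedule than either extreme. With zero travel time and $T-2$ periods of advance information, the ratio can approach $T$ (Proposition 2).

### 1.3. Outline

Section 2 discusses related work, and Section 3 defines the problem. Sections 4 and 5 treat the two-stage and multi-stage models. Section 6 examines travel times and advance information, and Section 7 concludes. The proofs are collected in Appendix A.

## 2. Literature Review

Freight procurement models choose among schedules offered by carriers. Lee et al. (2021) account for the inventory effects of liner schedules in a two-stage model, and Anonymous (n.d.) selects bids in a multi-stage model. Our question concerns the form of the schedule itself. To our knowledge, it has not been studied in this literature.

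The closest work in inventory theory is on the policy that orders up to a fixed level at constant intervals. Rao (2003) analyzed its cost and compared it with continuous review. Liu and Song (2012) showed that the joint convexity previously claimed for this cost does not hold. A failure of convexity also underlies our examples. However, these studies optimize one constant interval, whereas we fix the frequency and let the intervals differ.

Other inventory models share parts of our setting. Chiang and Gutierrez (1998) and Tagaras and Vlachos (2001) allow emergency orders between equally spaced regular orders. Fixing the dates in advance while adapting the quantities is the static-dynamic strategy of Bookbinder and Tan (1988). McGavin et al. (1993) use unequal intervals to pool risk among several retailers, a mechanism that is absent on a single lane. We know of no earlier bound on the loss from equal spacing at a given frequency.

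Even spacing is known to be optimal in many open-loop control problems. Hajek (1985) proved this for admissions to a queue by introducing multimodularity, and Altman et al. (2000) developed the general theory. Our Proposition 1 belongs to this family, with the difference that the quantities are optimized in closed loop. Its proof is a rearrangement in the spirit of Aubry and Le Daeron (1983). Theorems 2 and 3 measure how far the principle fails when shipments cannot be reversed.

We borrow three further ideas. The proof of Theorem 1 follows individual units of cargo, as in Muharremoglu and Tsitsiklis (2008). Theorem 4 trades travel time against advance information, as in Hariharan and Zipkin (1995). The limit $4/3$ comes from the inequality $x(1-x)\le1/4$, as it does for selfish routing with linear delays (Roughgarden and Tardos 2002).

## 3. Problem Description and Notation

We consider a stationary single-lane version of the SFPTMP. A supplier with ample stock serves one customer, and every shipment takes $o$ periods. The demands $(d_t)_{t\in\mathbb Z}$ are nonnegative, bounded, and stationary, with mean $\mu$. We write $D_t=d_1+\dots+d_t$ and $D_0=0$.

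A *schedule* with mean gap $T$ is a set $\sigma\subseteq\mathbb Z$ of shipment dates that repeats every $N=nT$ periods and has $n$ dates per repetition, for some $n\ge1$. Its gaps are $\Delta_1,\dots,\Delta_n$, and its indicator is $\chi_t$. The *even schedule* is $\sigma_T=T\mathbb Z$. All schedules below have mean gap $T$.

A contract consists of a schedule and a capacity $y\ge0$ per shipment. Capacity costs $f$ per unit, whether or not it is used. In any period, additional volume can be shipped at the standard rate $c$, where $0\le f\le c$. A net inventory of $x$ costs $g(x)$ per period, where $g:\mathbb R\to[0,\infty]$ is convex and $g(0)=0$. Infinite values represent a storage limit.

A *policy* is a sequence of integrable inventory positions $(X_t)_{t\ge0}$, measured after shipping and including cargo in transit. The shipments must satisfy

$$z_t=X_t-X_{t-1}+d_t\ge0\qquad\forall t\ge1. \tag{2}$$

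Since we study long-run averages, the initial position is left free. The policy has *foresight* $w$ if $X_t$ is a function of $(d_s)_{s\le t+w}$. The *multi-stage model* has $w=0$, so that each period is a stage. The *two-stage model* has $w=\infty$.

The variable cost assigned to period $t$ is

$$C_t=c\,(z_t-y\chi_t)^++g(X_t-d_{t+1}-\dots-d_{t+o}).$$

The cost of a contract is

$$J(\sigma,y)=f\Big(\frac yT-\mu\Big)+\inf_X\ \limsup_{H\to\infty}\frac1H\sum_{t=1}^H\mathbb E\,C_t, \tag{3}$$

and the cost of a schedule is $J(\sigma)=\inf_{y\ge0}J(\sigma,y)$. In (3) we have subtracted the unavoidable freight bill $f\mu$. Our upper bounds remain valid if it is added back.

The multi-stage results use the following assumption.

ASSUMPTION 1. *The model is multi-stage, the demands are i.i.d., and $g(x)=hx^++bx^-$ with $h,b>0$.*

Under Assumption 1, let $G(x)=\mathbb E\,g(x-D_o)$, let $x^*\ge0$ minimize $G$, and let $r=G(x^*)$. The expected inventory cost assigned to period $t$ is then $\mathbb E\,G(X_t)$.

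LEMMA 1. *Under Assumption 1, every contract satisfies $J(\sigma,y)\ge r+(c-f)(\mu-y/T)^+$. Moreover, $J(\sigma,0)=r+(c-f)\mu$.*

## 4. The Two-Stage Model

We first relax the problem. A negative value of $z_t$ is called a *return*. Let $J^R(\sigma,y)$ be the value of (3) when the sign constraint in (2) is dropped, so that returns are free.

PROPOSITION 1. *For every foresight $w$, schedule $\sigma$, and capacity $y$, we have $J^R(\sigma_T,y)\le J^R(\sigma,y)$.*

The proof runs all translates of a policy on the same demand path and rearranges them into policies for even schedules. The rearranged policies may return cargo. However, a shipper with perfect foresight never needs to ship a unit that it will later return. This gives our first theorem.

THEOREM 1. *In the two-stage model, $J(\sigma_T,y)\le J(\sigma,y)$ for every schedule $\sigma$ and capacity $y$.*

An uneven schedule can therefore help only if demand is revealed gradually and shipments are irreversible.

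## 5. The Multi-Stage Model

### 5.1. A Counterexample

Let $T=2$, $o=0$, $h=1$, $b=9$, $f=0$, and $c=18$. Demand is one with probability $0.2$ and zero otherwise. Under the even schedule, standard-rate shipments between contract dates cannot lower the cost of a cycle. Every cycle thus costs at least

$$\min_s\{g(s)+\mathbb E\,g(s-d_1)\}=1.8,$$

and $J(\sigma_2)\ge0.9$.

Now let the gaps alternate between three periods and one, with $y=2$. Raise the position to one before each long gap. Before each short gap, raise it to zero if it is negative. The four periods have expected costs $1$, $0.8$, $0.64+0.36$, and $0.512$. Their average is $0.828$, a saving of 8%.

The reason is that a unit of safety stock covers three periods almost as well as two. Lengthening one gap is cheap, and it makes the other gap short enough to need no safety stock.

### 5.2. The Upper Bound

We convert an arbitrary policy for $\sigma$ into a policy for $\sigma_T$. The conversion may create returns on shipment dates, which the next lemma removes.

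LEMMA 2. *Under Assumption 1, $J(\sigma_T,y)$ does not change if returns are allowed in the periods $t\in\sigma_T$.*

Let $\rho_k\in\{0,\dots,T-1\}$ be the remainder of $\Delta_k$ on division by $T$. Define $M$ by

$$\frac1M=1-\frac1{nT(T-1)}\sum_{k=1}^n\rho_k(T-\rho_k). \tag{4}$$

Since $\rho_k(T-\rho_k)\le\lfloor T^2/4\rfloor$, we have $1\le M\le\kappa(T,0)$.

THEOREM 2. *Under Assumption 1, for every travel time and every contract $(\sigma,y)$,*

$$J(\sigma_T,y')\le M\,J(\sigma,y),\qquad\text{where }y'=\big(\mu T+M(y-\mu T)\big)^+.$$

*In particular, $J(\sigma_T)\le\kappa(T,0)\,J(\sigma)$.*

The proof simulates the given policy on a random clock. The clock pauses and skips so that every simulated shipment date is reached on an even date. Each real demand enters the simulation with probability exactly $1/M$. Averaging over the simulation and multiplying by $M$ then yields a policy for the real demands.

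### 5.3. The Lower Bound

Let $\Pi(T,o)$ be the smallest constant such that $J(\sigma_T)\le\Pi(T,o)J(\sigma)$ for all schedules and all lanes with travel time $o$ that satisfy Assumption 1.

THEOREM 3. *For all $T\ge2$ and $o\ge0$, we have $\Pi(T,o)\ge\kappa(T,o)$. Bernoulli demand, $f=0$, and schedules with two gap lengths suffice.*

Together, Theorems 2 and 3 give the exact worst case:

$$\max_{o\ge0}\Pi(T,o)=\Pi(T,0)=\kappa(T,0)=\frac{4m-2}{3m-2},\qquad m=\lceil T/2\rceil .$$

They also show that $\Pi(T,o)\to4/3$ as $T\to\infty$, for every fixed $o$.

## 6. Travel Times and Advance Information

### 6.1. Long Lanes

On a long lane, much of the safety stock covers the voyage, and the schedule matters less. The next bound does not require a change of capacity.

THEOREM 4. *Under Assumption 1, if $o\ge1$, then every contract satisfies*

$$J(\sigma_T,y)\le\Big(1+\frac{T-1}{o}\Big)J(\sigma,y).$$

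*Consequently, the largest relative saving obeys*

$$\frac14\cdot\frac{T-1}{T-1+o}\ \le\ 1-\frac1{\Pi(T,o)}\ \le\ \frac{T-1}{T-1+o}.$$

### 6.2. The Classical Periodic-Review Model

In the *classical model*, any quantity can be shipped on the dates in $\sigma$, nothing can be shipped on other dates, and only inventory costs are counted.

THEOREM 5. *In the classical model under Assumption 1, $J(\sigma_T)\le\kappa(T,o)J(\sigma)$ for every schedule. The constant is best possible for every $T\ge2$ and $o\ge0$.*

Table 1 evaluates the constant for the intervals used by Anonymous (n.d.). The iron ore lanes in that study have travel times of two and six weeks.

**Table 1** Values of $\kappa(T,o)$.

| | $T=2$ | $T=4$ | $T=6$ | $T=8$ |
|---|---|---|---|---|
| $o=0$ | 2 | 3/2 | 10/7 | 7/5 |
| $o=1$ | 4/3 | 4/3 | 4/3 | 4/3 |
| $o=2$ | 6/5 | 5/4 | 14/11 | 9/7 |
| $o=6$ | 14/13 | 9/8 | 22/19 | 13/11 |

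### 6.3. Advance Information

For i.i.d. demand and linear costs, the ratio is at most 2 without foresight and at most 1 with perfect foresight. Intermediate foresight does not interpolate between these bounds.

PROPOSITION 2. *Let $o=0$ and $w=T-2$. There are lanes with i.i.d. Bernoulli demand and linear inventory costs, and schedules $\sigma$, for which $J(\sigma_T)/J(\sigma)$ exceeds any given number below $T$.*

## 7. Conclusions

On a stationary lane, even spreading is free in a two-stage model but can be costly in a multi-stage model. With independent demand, linear costs, and a freely chosen capacity, the worst-case ratio is $\kappa(T,0)$. The extremal instances have rare demand and very expensive backlogs, so they describe the limits of the effect and not its typical size.

Three questions remain open. First, for a fixed $o\ge1$, we have proved that $\kappa(T,o)$ is exact only in the classical model. We do not know whether $\Pi(T,o)=\kappa(T,o)$ when capacities and standard rates are present. Second, Theorem 2 adjusts the capacity and assumes unlimited storage, and its constant may or may not survive without these conditions. Third, our arguments do not cover several contracts or customers that compete for scarce supply.

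## References

Altman E, Gaujal B, Hordijk A (2000) Multimodularity, convexity, and optimization properties. *Mathematics of Operations Research* 25(2):324–347.

Anonymous (n.d.) Scalable multi-stage stochastic optimization for freight procurement in transportation-inventory systems. Manuscript submitted to *Management Science*.

Aubry S, Le Daeron PY (1983) The discrete Frenkel-Kontorova model and its extensions: I. Exact results for the ground-states. *Physica D* 8(3):381–422.

Barlow RE, Bartholomew DJ, Bremner JM, Brunk HD (1972) *Statistical Inference under Order Restrictions*, Wiley, New York.

Bookbinder JH, Tan JY (1988) Strategies for the probabilistic lot-sizing problem with service-level constraints. *Management Science* 34(9):1096–1108.

Chiang C, Gutierrez GJ (1998) Optimal control policies for a periodic review inventory system with emergency orders. *Naval Research Logistics* 45:187–204.

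Hajek B (1985) Extremal splittings of point processes. *Mathematics of Operations Research* 10(4):543–556.

Hardy GH, Littlewood JE, Pólya G (1952) *Inequalities*, 2nd ed., Cambridge University Press, Cambridge.

Hariharan R, Zipkin P (1995) Customer-order information, leadtimes, and inventories. *Management Science* 41(10):1599–1607.

Lee CY, Shu S, Xu Z (2021) Optimal global liner service procurement by utilizing liner service schedules. *Production and Operations Management* 30(3):703–714.

Liu F, Song JS (2012) Good and bad news about the (S, T) policy. *Manufacturing & Service Operations Management* 14(1):42–49.

McGavin EJ, Schwarz LB, Ward JE (1993) Two-interval inventory-allocation policies in a one-warehouse N-identical-retailer distribution system. *Management Science* 39(9):1092–1107.

Muharremoglu A, Tsitsiklis JN (2008) A single-unit decomposition approach to multiechelon inventory systems. *Operations Research* 56(5):1089–1103.

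Rao US (2003) Properties of the periodic review (R, T) inventory control policy for stationary, stochastic demand. *Manufacturing & Service Operations Management* 5(1):37–53.

Roughgarden T, Tardos É (2002) How bad is selfish routing? *Journal of the ACM* 49(2):236–259.

Tagaras G, Vlachos D (2001) A periodic review inventory system with emergency replenishments. *Management Science* 47(3):415–429.

## Appendix A: Mathematical Proofs

The *average cost* of a policy means the upper limit in (3). Given a policy $X$ for $\sigma$ and an integer $\theta\ge0$, its *shift* $X^\theta_t$ is $X_{t+\theta}$ evaluated at the demand sequence $(d_{s-\theta})_{s\in\mathbb Z}$. This is a policy for $\sigma-\theta$ with the same foresight. By stationarity, its expected cost in period $t$ is $\mathbb E\,C_{t+\theta}$.

### A.1. Proof of Lemma 1

The expected inventory cost is at least $r$ in every period. In addition,

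$$\sum_{t=1}^H\mathbb E(z_t-y\chi_t)^+\ge\mathbb EX_H-\mathbb EX_0+H(\mu-y/T)-ny.$$

If the average cost is finite, then $\mathbb E\,G(X_H)$ is bounded along a subsequence, and so is $\mathbb E|X_H|$. Hence the average cost is at least $r+c(\mu-y/T)^+$. Adding $f(y/T-\mu)$ proves the inequality. For $y=0$, the policy $X_t\equiv x^*$ attains it. □

### A.2. Proof of Proposition 1

The schedule is irrelevant if $y=0$, so let $y>0$. For $u=(u_0,\dots,u_{N-1})\in\mathbb R^N$, define

$$K_u(s)=\sum_{\theta=0}^{N-1}\Big\lfloor\frac{u_\theta+s}{y}\Big\rfloor,\qquad u_i^*=\int_0^y\Big\lfloor\frac{K_u(s)+i}{N}\Big\rfloor ds,\quad i=0,\dots,N-1.$$

LEMMA A.1. *For all $u,v\in\mathbb R^N$ and every convex $\psi:\mathbb R\to[0,\infty]$,*

$$\sum_i\psi(u_i^*-v_i^*)\le\sum_\theta\psi(u_\theta-v_\theta).$$

*Proof of Lemma A.1.* We use the identities $\int_0^y\lfloor(x+s)/y\rfloor ds=x$ for real $x$ and $\sum_i\lfloor(K+i)/N\rfloor=K$ for integer $K$. They give $\sum_iu_i^*=\sum_\theta u_\theta$. Since the floor function is monotone, they also give

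$$\sum_i(u_i^*-v_i^*)^+\le\int_0^y\big(K_u(s)-K_v(s)\big)^+ds\le\sum_\theta(u_\theta-v_\theta)^+.$$

The integrand defining $v_i^*$ increases by one when $s$ increases by $y$. Thus, adding a constant $\alpha$ to every coordinate of $v$ adds $\alpha$ to every coordinate of $v^*$. Consequently,

$$\sum_i(u_i^*-v_i^*-\alpha)^+\le\sum_\theta(u_\theta-v_\theta-\alpha)^+\qquad\forall\alpha\in\mathbb R.$$

By the majorization theorem of Hardy et al. (1952), these inequalities and the equality of sums imply that $u^*-v^*$ is the image of $u-v$ under a doubly stochastic matrix. Jensen's inequality completes the proof. □

*Proof of Proposition 1.* Let $X$ be a policy for $\sigma$, possibly with returns. For $\theta=0,\dots,N-1$, put

$$Y_{t,\theta}=y\sum_{s=1}^t\chi_{s+\theta},\qquad W_{t,\theta}=Y_{t,\theta}-D_t-X_t^\theta .$$

The cost of $X^\theta$ in period $t$ is

$$c\,(W_{t-1,\theta}-W_{t,\theta})^++g(Y_{t,\theta}-W_{t,\theta}-D_{t+o}). \tag{A.1}$$

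Apply the operation $*$ to the vectors $Y_t$ and $W_t$. Since $K_{Y_t}(s)=nt$ for $0\le s<y$,

$$Y^*_{t,i}=y\Big\lfloor\frac{t+\lfloor i/n\rfloor}{T}\Big\rfloor .$$

This is the cumulative capacity of a translate of $\sigma_T$. Therefore $\widehat X^i_t=Y^*_{t,i}-W^*_{t,i}-D_t$ is a policy with returns for that translate, and it has foresight $w$. Its cost in period $t$ is (A.1) with starred quantities.

By Lemma A.1, the policies $\widehat X^i$ together cost no more than the policies $X^\theta$, in every period and on every demand path. Shift each $\widehat X^i$ by at most $T$ periods so that its schedule becomes $\sigma_T$, and average the $N$ resulting policies. By convexity, the expected cost of this average over periods $1,\dots,H$ is at most $\sum_{t=1}^{H+T+N}\mathbb E\,C_t$. Dividing by $H$ proves the claim. □

### A.3. Proof of Theorem 1

By Proposition 1, it suffices to remove the returns from a two-stage policy $X$ without raising its cost. Let $Z_t=X_t+D_t$ and $B_t=D_{t+o}$. Then $z_t=Z_t-Z_{t-1}$, the inventory cost is $g(Z_t-B_t)$, and $B_t$ is nondecreasing.

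For each $\xi\in\mathbb R$, let $\tau(\xi)$ be the least $t\ge0$ with $B_t>\xi$. Let $s(\xi)$ be the least $t\ge0$ such that $Z_u>\xi$ for all integers $u$ with $t\le u\le\max\{t,\tau(\xi)\}$. Either quantity is infinite if no such $t$ exists. Define

$$Z_t'=B_t+\int_{\mathbb R}\big(\mathbf 1\{s(\xi)\le t\}-\mathbf 1\{\tau(\xi)\le t\}\big)\,d\xi .$$

If $s(\xi)\le t<\tau(\xi)$, then $B_t\le\xi<Z_t$. If $\tau(\xi)\le t<s(\xi)$, then $Z_t\le\xi<B_t$. Hence $Z'_t$ lies between $B_t$ and $Z_t$, and $g(Z_t'-B_t)\le g(Z_t-B_t)$.

For $t\ge1$, the difference $Z_t'-Z_{t-1}'$ is the Lebesgue measure of $\{\xi:s(\xi)=t\}$. By the minimality of $s(\xi)$, every level in this set satisfies $Z_{t-1}\le\xi<Z_t$. Thus $0\le Z_t'-Z_{t-1}'\le z_t^+$. The policy $Z'_t-D_t$ has no returns and costs no more in any period. □

### A.4. Proof of Lemma 2

We show that the discounted problem with returns has an optimal policy that does not use them, and then let the discount factor tend to one.

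*The discounted problem.* Fix $\beta\in(0,1)$. Let $V_j(x)$ be the optimal discounted variable cost from a period congruent to $j$ modulo $T$, when the position before shipping is $x$. The costs are nonnegative, convex, and coercive in the position. By standard dynamic programming, the functions $V_j$ are finite and convex, and the minimizers below define an optimal policy. With $V_T=V_0$,

$$\begin{aligned}
U_j(x)&=G(x)+\beta\,\mathbb E\,V_{j+1}(x-d_1), &&0\le j<T,\\
V_j(x)&=\min_{x'\ge x}\{c(x'-x)+U_j(x')\}, &&0<j<T,\\
V_0(x)&=\min_{x'\in\mathbb R}\{c(x'-x-y)^++U_0(x')\}.
\end{aligned}$$

The function $V_0$ is nonincreasing. Backward induction from $j=T-1$ shows that every $U_j$ and $V_j$ is nonincreasing on $(-\infty,x^*]$. Hence $U_0$ has a minimizer $S\ge x^*$. On a shipment date with $x\le S$, some optimal $x'$ lies in $[x,S]$.

Each function $V_j(x)+cx$ is nondecreasing, so $U_j(x)+cx$ is nondecreasing on $[x^*,\infty)$. On the other dates, some optimal $x'$ is therefore at most $\max\{x,x^*\}$. Starting from $X_0=S$, we obtain an optimal policy with $X_t\le S$ and no returns. Its value is $v=U_0(S)=\min V_0$.

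*A bound on $S$.* Let $\bar d$ bound the demands, and fix an integer $k>c/h$. If $S>(k+o)\bar d+1$, then $X_0,\dots,X_{k-1}$ all exceed $o\bar d+1$. Lower these positions by one and ship the missing unit in period $k$. The cost changes by at most $\beta^kc-h\sum_{i<k}\beta^i<0$, which contradicts the choice of $S$. Thus $S$ is bounded uniformly in $\beta$.

*The average cost.* Let $\varphi_t$ be the expected cost of this policy in period $t$, with $\varphi_0=G(S)$. Put $\omega_0=0$ and $\omega_m=\mathbb E\,V_0(X_{mT-1}-d_{mT})-v$ for $m\ge1$. We have $V_0(x)\le v+c(S-x)$ for $x\le S$, and $G(x)\ge-bx$. Hence

$$0\le\omega_m\le c(S+\mu)+(c/b)\,\varphi_{mT-1}\qquad\forall m\ge1.$$

The optimality equations give

$$v+\omega_m=\sum_{j<T}\beta^j\varphi_{mT+j}+\beta^T(v+\omega_{m+1}).$$

Summing over $m<H$ and writing $\Phi=\sum_{t<HT}\varphi_t$, we obtain

$$\beta^T\Phi\le(1-\beta^T)\big[H(v+cS+c\mu)+(c/b)\Phi\big].$$

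For $\beta$ close to one, the average cost of the policy is therefore at most

$$\frac{(1-\beta^T)(v+cS+c\mu)}{T\,[\beta^T-(1-\beta^T)c/b]}. \tag{A.2}$$

Now take any policy with returns only on shipment dates, and let $\bar C$ be its average cost. It satisfies $v\le\sum_{t\ge T}\beta^{t-T}\mathbb E\,C_t$. Upper Abel limits do not exceed upper Cesàro limits, so $\limsup_{\beta\uparrow1}(1-\beta)v\le\bar C$. The upper limit of (A.2) is thus at most $\bar C$. □

### A.5. Proof of Theorem 2

Suppose first that $\mu T+M(y-\mu T)<0$. Then $\mu-y/T>\mu/M$, and Lemma 1 gives

$$MJ(\sigma,y)\ge r+(c-f)\mu=J(\sigma_T,0).$$

We may therefore assume that $y'=My-(M-1)\mu T\ge0$. Fix a policy $X$ for $\sigma$.

We use the following fact. Let $A$ be a uniformly random $(\ell-1)$-subset of $\{1,\dots,T-1\}$, and write $A(j)=|A\cap\{1,\dots,j\}|$. Then

$$\mathbb E\,\big|\{0\le j<T: A(j)=i\}\big|=T/\ell,\qquad i=0,\dots,\ell-1. \tag{A.3}$$

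Indeed, these $\ell$ counts form a uniformly random composition of $T$ into positive parts, so they are exchangeable.

*Step 1: The clock.* Cut the $k$-th gap of $\sigma$ into $\lfloor\Delta_k/T\rfloor$ blocks of $T$ periods and, if $\rho_k>0$, one block of $\rho_k$ periods. Repeat this periodically. Shipment dates occur only in the first period of a block.

Draw $\Theta$ uniformly from $\{T,\dots,T+N-1\}$. For $m\ge0$, let $p_m$ and $\ell_m$ be the first period and the length of the block containing $\Theta+mT$. These blocks are distinct, because no block is longer than $T$. Given $\Theta$, draw independent uniform $(\ell_m-1)$-subsets $A_m$ of $\{1,\dots,T-1\}$. Define the nondecreasing clock

$$\tau(mT+j)=p_m+A_m(j),\qquad 0\le j<T.$$

It satisfies $1\le\tau(t)\le t+N+2T$.

Since $\Theta+mT$ is uniform modulo $N$, summing over the blocks in one repetition gives

$$\mathbb P(j\in A_m)=\sum_{\text{blocks}}\frac\ell N\cdot\frac{\ell-1}{T-1}=\frac1M,\qquad 0<j<T,$$

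by (4). For the same reason, $\mathbb E(p_m-p_{m-1})=T$. The interval $(p_{m-1},p_m]$ contains the same shipment dates as $(\Theta+(m-1)T,\Theta+mT]$, so their expected number is one.

Let $I_t$ be the set of integers in $(\tau(t-1),\tau(t)]$, and let $\chi'_t$ be the indicator of $\sigma_T$. If $t\notin\sigma_T$, then $I_t$ contains no shipment date. The preceding observations yield

$$M\,\mathbb E|I_t|=1+(M-1)T\chi'_t,\qquad \mathbb E\sum_{s\in I_t}\chi_s=\chi'_t. \tag{A.4}$$

A block of length $\ell$ is visited with probability at most $\ell/T$. If it is visited, the clock spends $T/\ell$ periods on average at each of its points, by (A.3). Hence

$$\sum_{t\ge0}\mathbb P(\tau(t)=s)\le1\qquad\forall s. \tag{A.5}$$

*Step 2: The simulated demands.* Call a period $t=mT+j$ with $0<j<T$ *matched* if $j\in A_m$. Declare each period $mT$ with $m\ge1$ matched independently with probability $1/M$. Every period $t\ge1$ is then matched with probability $1/M$, and the clock advances in every matched period.

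Set $\tilde d_{\tau(t)}=d_t$ for matched $t$, and let all other $\tilde d_s$ be fresh independent draws from the demand distribution. All auxiliary randomness is independent of $d$. Given the clock and the matching, the sequence $\tilde d$ has the same law as $d$. Let $\widetilde X$ and $\tilde z$ be the positions and shipments of $X$ under $\tilde d$.

*Step 3: The policy.* Define

$$X'_t=M\,\mathbb E\big[\widetilde X_{\tau(t)}\mid d\big]-(M-1)o\mu .$$

A matched period $u>t$ has $\tau(u)>\tau(t)$, so $X'_t$ depends only on $d_1,\dots,d_t$. Moreover,

$$\mathbb E\Big[\sum_{s\in I_t}\tilde d_s\ \Big|\ d\Big]=\frac{d_t}M+\mu\Big(\mathbb E|I_t|-\frac1M\Big).$$

Using (A.4), the shipments $z'_t=X'_t-X'_{t-1}+d_t$ therefore satisfy

$$z'_t=M\,\mathbb E\Big[\sum_{s\in I_t}\tilde z_s\ \Big|\ d\Big]-(M-1)\mu T\chi'_t.$$

In particular, returns occur only on dates in $\sigma_T$. The second identity in (A.4) gives

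$$z'_t-y'\chi'_t=M\,\mathbb E\Big[\sum_{s\in I_t}(\tilde z_s-y\chi_s)\ \Big|\ d\Big]. \tag{A.6}$$

*Step 4: The cost.* Put $H'=H+N+2T$. The sets $I_t$ are disjoint, so (A.6) implies

$$\sum_{t=1}^H\mathbb E(z'_t-y'\chi'_t)^+\le M\sum_{s=1}^{H'}\mathbb E(z_s-y\chi_s)^+.$$

For fixed $x$, the function $\alpha\mapsto\mathbb E\,g\big(M(x-o\mu)-\alpha(D_o-o\mu)\big)$ is convex. By Jensen's inequality it is minimized at zero, so it is nondecreasing for $\alpha\ge0$. Comparing $\alpha=1$ with $\alpha=M$ and using the homogeneity of $g$, we obtain

$$G\big(Mx-(M-1)o\mu\big)\le M\,G(x).$$

The process $\widetilde X$ is independent of the clock. Jensen's inequality and (A.5) now give

$$\sum_{t=1}^H\mathbb E\,G(X'_t)\le M\sum_{t=1}^H\mathbb E\,G(\widetilde X_{\tau(t)})\le M\sum_{s=1}^{H'}\mathbb E\,G(X_s).$$

Thus the average cost of $X'$ is at most $M$ times that of $X$. Finally, $f(y'/T-\mu)=Mf(y/T-\mu)$, and Lemma 2 removes the returns. □

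### A.6. Proof of Theorem 3

Let $K=T-1+o$, $\ell=\lfloor T/2\rfloor$, and $0<\varepsilon\le T^{-2}$. Demand is one with probability $\varepsilon$ and zero otherwise. Set

$$h=1,\qquad b=\varepsilon^{-K-1/2},\qquad f=0,\qquad c=Tb.$$

*The even schedule.* Consider any capacity and a cycle that starts with position $s$ after shipping. A unit shipped later in the cycle lowers the cycle's inventory cost by at most $Tb=c$. Also, $g(x)\ge x+bx^-$ and $\mathbb P(D_K=K)=\varepsilon^K$. The conditional expected cost of the cycle is therefore at least

$$\sum_{j=0}^{T-1}\mathbb E\,g(s-D_{j+o})\ge T(s-K\varepsilon)+\varepsilon^{-1/2}(K-s)^+\ge TK(1-\varepsilon).$$

Hence $J(\sigma_T)\ge K(1-\varepsilon)$.

*An uneven schedule.* Take integers $L>T$ and $R\ge1$. Let $\sigma$ repeat a run of $R(L-T)$ gaps of length $\ell$, followed by $R(T-\ell)$ gaps of length $L$. Then $N=RT(L-\ell)$, and the mean gap is $T$.

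Before a long gap, raise the position to $K$. Before a short gap, raise it to $K-(T-\ell)=\ell-1+o$ if it is lower. The capacity $y=K+L$ suffices, and the standard rate is never used.

No backlog cost is assigned to the periods of a short gap. In a long gap, the expected backlog cost per period is at most

$$b\,\mathbb E(D_{L+o}-K)^+\le b\,\mathbb E\binom{D_{L+o}}{K+1}=\binom{L+o}{K+1}\sqrt\varepsilon .$$

The holding cost never exceeds $K$ per period. In a run of short gaps, it is at most $K-(T-\ell)$ once $T-\ell$ units have been demanded in that run. This takes at most $T/\varepsilon$ periods in expectation. Therefore

$$J(\sigma)\le K-(T-\ell)\frac{\ell(L-T)}{T(L-\ell)}+\binom{L+o}{K+1}\sqrt\varepsilon+\frac{T^2}{\varepsilon N}. \tag{A.7}$$

Let $R\to\infty$, then $\varepsilon\to0$, and then $L\to\infty$. The right-hand side tends to $K-\ell(T-\ell)/T=K/\kappa(T,o)$. □

### A.7. Proof of Theorem 4

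Let $k=T-1$, and let $X$ be a policy with returns for $(\sigma_T,y)$. We delay its shipments by $k$ periods by setting

$$Z_t=X_{t-k}+D_{t-k}+(k/o)x^*,\qquad t\ge k.$$

The positions $Z_t-D_t$ use the schedule $\sigma_T+k$ and incur the same standard-rate costs, $k$ periods later.

Since $D_{k+o}=\mathbb E[(1+k/o)D_o\mid D_{k+o}]$, Jensen's inequality and the sublinearity of $g$ give, for every $x$,

$$\mathbb E\,g\Big(x+\frac kox^*-D_{k+o}\Big)\le\mathbb E\,g\Big(x-D_o+\frac ko(x^*-D_o)\Big)\le G(x)+\frac kor .$$

The delay thus adds at most $kr/o$ to the average cost.

All $T$ values of $Z$ in a cycle of $\sigma_T+k$ are known in the first period of that cycle. Replace them by their isotonic regression $Z'$. This sequence is nondecreasing within the cycle, and the cycle splits into intervals, called pools, with two properties (Barlow et al. 1972). On each pool, $Z'$ equals the mean of $Z$, and every initial partial sum of $Z-Z'$ is nonnegative.

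Within a pool, the new shipments are zero. We have $Z'\le Z$ at the start of each pool and $Z'\ge Z$ at its end. Hence shipments between consecutive pools do not increase, including those between cycles. The standard-rate cost does not increase either.

Let $q_t$ be the right derivative of $g$ at $Z'_t-D_{t+o}$. It is nonincreasing on each pool. Summation by parts over a pool gives

$$\sum_t\big[g(Z_t-D_{t+o})-g(Z'_t-D_{t+o})\big]\ge\sum_tq_t(Z_t-Z'_t)\ge0.$$

So the inventory cost of each cycle does not increase.

After a shift by $k$, the positions $Z'_t-D_t$ form a multi-stage policy for $\sigma_T$ with returns only on shipment dates. Lemma 2, Proposition 1, and Lemma 1 yield

$$J(\sigma_T,y)\le J^R(\sigma_T,y)+\frac kor\le J(\sigma,y)+\frac kor\le\Big(1+\frac ko\Big)J(\sigma,y).$$

This also proves the upper bound on the relative saving. The lower bound follows from Theorem 3 and $\lfloor T^2/4\rfloor/T\ge(T-1)/4$. □

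### A.8. Proof of Theorem 5

For an integer $\Delta\ge1$, let

$$\Gamma(\Delta)=\min_s\frac1\Delta\sum_{a=0}^{\Delta-1}\mathbb E\,g(s-D_{a+o}).$$

Conditioning on the position at each shipment date gives $J(\sigma)\ge N^{-1}\sum_k\Delta_k\Gamma(\Delta_k)$. Let $S$ attain $\Gamma(T)$. Ordering up to $S$ shows that $J(\sigma_T)=\Gamma(T)$.

Let $j$ be uniform on $\{0,\dots,T-1\}$ and independent of the demands. Put $\psi(x)=-h$ for $x<S$ and $\psi(x)=b$ for $x>S$. By the optimality of $S$, we can choose $\psi(S)\in[-h,b]$ so that $\mathbb E\,\psi(D_{j+o})=0$. For each fixed value of $j$, define

$$\lambda_j=\mathbb E\,\psi(D_{j+o}),\qquad\gamma_j=\operatorname{Cov}\big(\psi(D_{j+o}),d_1\big).$$

Since $\psi$ is nondecreasing, $\gamma_j\ge0$ and $\lambda_j$ is nondecreasing in $j$. Also, $\mathbb E\lambda_j=0$. Hence

$$P=\mathbb E[(j+o)\gamma_j]\ge0,\qquad Q=\mu\,\mathbb E[j\lambda_j]\ge0.$$

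We have $g(s-x)\ge\lambda(x-s)$ for all $\lambda\in[-h,b]$, with equality when $s=S$ and $\lambda=\psi(x)$. Couple $j$ with a uniform index $a\in\{0,\dots,\Delta-1\}$, independently of the demands. Taking $x=D_{a+o}$ and $\lambda=\psi(D_{j+o})$ gives

$$\Gamma(\Delta)\ge\mathbb E\big[(\min\{a,j\}+o)\gamma_j\big]+\mu\,\mathbb E[a\lambda_j]. \tag{A.8}$$

The equality case gives $\Gamma(T)=P+Q$.

*Short gaps.* For $\Delta\le T$, let $a=A(j)$, where $A$ is an independent uniform $(\Delta-1)$-subset of $\{1,\dots,T-1\}$. By (A.3), $a$ is uniform. Moreover, $a\le j$ and $\mathbb E[a\mid j]=j(\Delta-1)/(T-1)$. It follows that

$$\mathbb E[a\mid j]+o\ge(j+o)\frac{\Delta-1+o}{T-1+o},$$

and (A.8) gives

$$\Gamma(\Delta)\ge\frac{\Delta-1+o}{T-1+o}\,P+\frac{\Delta-1}{T-1}\,Q.$$

*Long gaps.* For $\Delta\ge T$, let $a$ be the $(j+1)$-th smallest element of an independent uniform $T$-subset of $\{0,\dots,\Delta-1\}$. Then $a$ is uniform, $a\ge j$, and $\mathbb E[a\mid j]=(j+1)(\Delta+1)/(T+1)-1$. Now (A.8) gives

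$$\Gamma(\Delta)\ge P+\frac{\Delta+1}{T+1}\,Q.$$

*Summation.* For integer $\Delta$ and either choice of sign,

$$\frac{\Delta(\Delta\mp1)}{T\mp1}-(2\Delta-T)=\frac{(\Delta-T)(\Delta-T\pm1)}{T\mp1}\ge0.$$

Together with $\Delta(T-\Delta)\le\lfloor T^2/4\rfloor$, this shows in both cases that

$$\Delta\,\Gamma(\Delta)\ge\Big(\Delta-\frac{\lfloor T^2/4\rfloor}{T-1+o}\Big)P+(2\Delta-T)\,Q.$$

Summing over the $n$ gaps and dividing by $N=nT$, we obtain

$$J(\sigma)\ge\frac P{\kappa(T,o)}+Q\ge\frac{J(\sigma_T)}{\kappa(T,o)}.$$

Both estimates in Section A.6 remain valid in the classical model, so the constant is best possible. □

### A.9. Proof of Proposition 2

Use the construction of Section A.6 with $o=0$, but take $K=1$ and $\ell=T-1$. Replace the position throughout by the *net position* $X_t-(d_{t+1}+\dots+d_{t+T-2})$, which is known in period $t$.

Under the even schedule, exactly one demand within a cycle is unknown at its start. A cycle with initial net position $s$ therefore has expected cost at least

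$$T(s-\varepsilon)+\varepsilon^{-1/2}(1-s)^+\ge T(1-\varepsilon).$$

Hence $J(\sigma_T)\ge1-\varepsilon$.

Under $\sigma$, raise the net position to one before a long gap. Before a short gap, raise it to zero if it is negative. All demands within a short gap are known at its start, so that gap has no backlog. The backlog estimate for long gaps is unchanged. Holding stock for known demands adds at most $T\varepsilon$ per period in expectation. Thus (A.7) holds with an additional term $T\varepsilon$. Under the same limits, its right-hand side tends to $1-(T-1)/T=1/T$. □
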